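# THE PARTIAL ERROR BOUND UNDER RANDOM PERTURBATIONS AND THE SMOOTHED COMPLEXITY OF THE ALTERNATING DIRECTION METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds imply linear convergence of the alternating direction method of multipliers (ADMM), but they are usually verified through special structure, and their constants are rarely known. We consider $\min\{f(x)+c^Tx+g(y): Ax+By=b\}$ with $A\in\mathbb R^{m\times n}$, an arbitrary matrix $B$, and arbitrary closed proper convex $f$ and $g$. Add independent Gaussian noise of standard deviation $\sigma$ to the entries of $A$ and $\sigma R$ to those of $b$. We prove that, outside an event of probability at most $270(R/r)\sqrt{m+n}/(\sigma\kappa)$, every KKT point with $\|x^*\|\le R$ and $0<r\le\|\lambda^*\|\le R$ satisfies the partial error bound of Liu, Yuan, Zeng, and Zhang with constant $\kappa$ and radius $r/2$, distances being measured in $(x,\lambda)$. For $R=r$ this estimate is optimal up to an absolute constant. It yields explicit iteration bounds for ADMM in either update order, provided the subproblems are solvable. In particular, for almost every $(A,b)$, the sequence $(x^k,By^k,\lambda^k)$ converges linearly whenever there is a KKT point with a nonzero multiplier. For conic programs over arbitrary closed convex cones, with normalized data and with $c$ perturbed as well, no bounds on the solution are needed: with probability $1-\delta$, either there is no KKT point or linearized ADMM finds it to accuracy $\varepsilon$ in $\mathrm{poly}(m+n,1/\sigma,1/\delta)\log(2/\varepsilon)$ iterations.

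**Key words.** convex programming, alternating direction method of multipliers, partial error bound, linear convergence rate, smoothed analysis

**AMS subject classifications.** 90C25, 90C31, 65K05, 68Q25

## 1. Introduction.

We study how often the error bounds behind the linear convergence of the alternating direction method of multipliers (ADMM) hold, and how large their constants are. The model is

$$\min_{x,y}\ f(x)+c^Tx+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1.1}$$

where $f:\mathbb R^n\to(-\infty,\infty]$ and $g:\mathbb R^{n'}\to(-\infty,\infty]$ are closed, proper, and convex, $A\in\mathbb R^{m\times n}$, and $B\in\mathbb R^{m\times n'}$. Set constraints are included through indicator functions. For $\beta>0$, let

$$\mathcal L_\beta(x,y,\lambda)=f(x)+c^Tx+g(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

Given a symmetric matrix $D\succeq0$, the proximal ADMM is

$$\begin{cases}
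x^{k+1}\in\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_D^2,\\
y^{k+1}\in\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\lambda^k),\\
\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{1.2}$$

The choice $D=0$ gives the original method [14, 15], and $D=\beta(\|A\|^2I-A^TA)$ gives the linearized one.

Write $w=(x,y,\lambda)$ and $z=(x,\lambda)$. Following Liu, Yuan, Zeng, and Zhang [20], we split the Karush–Kuhn–Tucker (KKT) system into two parts:

$$S_g=\{w: B^T\lambda\in\partial g(y)\},\qquad
\phi_P(w)=\begin{pmatrix}\partial f(x)+c-A^T\lambda\\ Ax+By-b\end{pmatrix}. \tag{1.3}$$

The set of KKT points is $S^*=\{w\in S_g:0\in\phi_P(w)\}$. It was observed in [20] that the iterates of (1.2) lie in $S_g$. Linear convergence therefore needs only the *partial error bound*

$$\operatorname{dist}(w,S^*)\le\kappa\operatorname{dist}(0,\phi_P(w))\qquad\text{for all } w\in S_g\text{ near }w^*\in S^*, \tag{1.4}$$

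which can hold when the error bound for the full KKT system fails.

This leaves two questions: which problems satisfy such a bound, and is $\kappa$ small enough to matter? Linear rates are known under strong convexity and smoothness [8], polyhedrality [27], calmness and second-order conditions [16], structured losses and regularizers [28], and strict complementarity in conic programming [9, 19]. Each of these is an assumption on the functions or on the solution.

Another line of work considers generic data. Nondegeneracy is generic in conic programming [2, 22] and in semialgebraic optimization [10]. For arbitrary convex functions, Mignot's theorem on the differentiability of monotone operators [21] gives an error bound for almost every additive perturbation of the KKT system. These results estimate neither the constant nor the neighborhood on which the bound holds.

Quantitative results belong to average-case and smoothed analysis [25]. Sankar, Spielman, and Teng [24] proved that a square matrix of order $n$ with Gaussian noise of standard deviation $\sigma$ satisfies $\mathbb P(\|A^{-1}\|\ge\kappa)\le2.35\sqrt n/(\sigma\kappa)$. Condition numbers for feasibility are analyzed in [3, 11]. Closest to our purpose are two polynomial bounds for first-order methods with logarithmic dependence on the accuracy. Anagnostides and Sandholm [4] obtained one for perturbed matrix games, and Xiong [26] obtained one for a model of random linear programs. Both concern polyhedral problems.

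We show that an estimate of the same form as the one for linear systems holds for arbitrary convex $f$ and $g$. The starting point is that $A$ and $b$ enter the KKT system only through $\phi_P$. Noise in these data thus acts on exactly the equations that the partial error bound perturbs. We prove that bound in the following nonlocal form:

$$[\mathrm{PEB}(\kappa,r)]\qquad \min\{\|z-z^*\|,\ r/2\}\le\kappa\operatorname{dist}(0,\phi_P(w))\qquad\forall\,w\in S_g . \tag{1.5}$$

Since $B(y-y^*)=(Ax+By-b)-A(x-x^*)$, this also controls $By$. It forces $(x^*,By^*,\lambda^*)$ to be unique, and it implies (1.4) when $B$ has full column rank.

Suppose the entries of $A$ and $b$ carry independent Gaussian noise of standard deviations $\sigma$ and $\sigma R$. Our main result, Theorem 4.1, gives

$$\mathbb P\Big(\text{some KKT point with }\|x^*\|\le R,\ r\le\|\lambda^*\|\le R\text{ violates (1.5)}\Big)\le270\,\frac Rr\,\frac{\sqrt{m+n}}{\sigma\kappa}. \tag{1.6}$$

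The right-hand side does not depend on $f$, $g$, $B$, the dimension of $y$, or the unperturbed data. The theorem also allows some rows of $A$ to be kept exact, in which case the lower bound $r$ applies to the multipliers of the perturbed rows. Perturbing $c$ removes the need for that lower bound.

In section 3, we treat smooth functions. We construct three maps of the data space into itself. One is injective. The other two are surjective even when restricted to data for which the Lagrangian grows quadratically. Comparing their Jacobians bounds the probability that growth fails. Using global minimizers together with the area formula is the device behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma [5, 6], and volume bounds derived from monotonicity appear in [1]. The link between growth of a gap function and error bounds is studied in [9, 13]. What we add are the three maps, which change the constraint matrix by rank one, and the comparison between them.

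In section 4, we remove the smoothness assumption and prove (1.6). In section 5, we derive iteration bounds for ADMM. These include a polynomial smoothed bound for linear, second-order cone, semidefinite, and all other conic programs, whenever the perturbed program has a KKT point. In section 6, we show that (1.6) is sharp for $R=r$. We also show that the result fails for the full error bound, for zero multipliers, and when $b$ is kept fixed. Section 2 contains preliminaries, and section 7 concludes.

## 2. Preliminaries.

Vector norms are Euclidean and matrix norms are spectral. Whenever a sequence is generated by ADMM, we assume that its subproblems have solutions; any choice of solutions is allowed.

**2.1. The perturbation model.** Fix $\bar A,\bar b,\bar c$, a set of rows $\mathcal I\subset\{1,\dots,m\}$, and numbers $\sigma>0$, $\eta\ge0$, and $0<r\le R$. Let $\Pi\lambda=(0,\lambda_{\mathcal I})$, a vector indexed by $\{0\}\cup\mathcal I$, and put

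$$\nu(\lambda)=(\eta,\lambda_{\mathcal I}),\qquad \omega(\lambda)=\|\nu(\lambda)\| .$$

*Assumption* 2.1. The matrix $\Xi$ has $n$ columns, rows indexed by $\{0\}\cup\mathcal I$, and $N(0,\sigma^2)$ entries. The vector $\xi\in\mathbb R^m$ has $N(0,\sigma^2R^2)$ entries. All entries are independent. With $\Xi_0\in\mathbb R^n$ denoting row $0$ of $\Xi$, the data of (1.1) are

$$A=\bar A+\Pi^T\Xi,\qquad b=\bar b+\xi,\qquad c=\bar c-\eta\,\Xi_0 .$$

We write $d=(\Xi,\xi)$ and denote the space of all $d$ by $\mathcal D$. A KKT point is called *admissible* if

$$\|x^*\|\le R,\qquad\|\lambda^*\|\le R,\qquad\omega(\lambda^*)\ge r .$$

Two cases are of particular interest.

(a) If $\mathcal I=\{1,\dots,m\}$ and $\eta=0$, then only $(A,b)$ is perturbed. This is the setting of (1.6).

(b) If $\mathcal I=\emptyset$ and $\eta=r=R$, then only $(b,c)$ is perturbed, and $\omega(\lambda^*)\ge r$ holds automatically.

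**2.2. Saddle point characterization of (1.1).** Let $G(\lambda)=g^*(B^T\lambda)$, where $g^*$ is the conjugate of $g$. On $\operatorname{dom}f\times\operatorname{dom}G$ define

$$L_d(x,\lambda)=f(x)-G(\lambda)+c^Tx-\lambda^T(Ax-b)=L_0(x,\lambda)-\nu(\lambda)^T\Xi x+\lambda^T\xi \tag{2.1}$$

and the gap function

$$\Gamma(z,z')=L_d(x,\lambda')-L_d(x',\lambda).$$

This function is convex in $z$.

LEMMA 2.2. *If $w\in S_g$ and $p\in\phi_P(w)$, then $z\in\operatorname{dom}f\times\operatorname{dom}G$, and $\Gamma(z,z')\le\langle p,z-z'\rangle$ for every $z'$ in this set.*

*Proof.* From $B^T\lambda\in\partial g(y)$ we get $y\in\partial g^*(B^T\lambda)$, and hence $By\in\partial G(\lambda)$. Thus the two components $p_1,p_2$ of $p$ are subgradients of $L_d(\cdot,\lambda)$ at $x$ and of $-L_d(x,\cdot)$ at $\lambda$, respectively. Add the two subgradient inequalities. ∎

**2.3. Contraction property of (1.2).** Let $\|w\|_H^2=\|x\|_D^2+\beta\|By\|^2+\beta^{-1}\|\lambda\|^2$. For a KKT point $w^*$ put

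$$e_k=\|w^k-w^*\|_H,\qquad s_k=\|w^{k+1}-w^k\|_H .$$

With $\Delta w=w^{k+1}-w^k$, the optimality conditions of the subproblems say that

$$w^{k+1}\in S_g,\qquad p^k:=\big(\beta A^TB\Delta y-D\Delta x,\ -\Delta\lambda/\beta\big)\in\phi_P(w^{k+1}). \tag{2.2}$$

The next proposition is standard; see [18].

PROPOSITION 2.3. *We have $e_1\le e_0$, and $e_{k+1}^2\le e_k^2-s_k^2$ for $k\ge1$.*

*Proof.* Lemma 2.2, applied at $w^{k+1}$ and at $w^*$, gives $\langle p^k,z^{k+1}-z^*\rangle\ge0$. Substituting $A(x^{k+1}-x^*)=-\Delta\lambda/\beta-B(y^{k+1}-y^*)$ yields $-\langle\Delta w,w^{k+1}-w^*\rangle_H\ge\langle B\Delta y,\Delta\lambda\rangle$. Therefore

$$e_k^2\ge e_{k+1}^2+s_k^2+2\langle B\Delta y,\Delta\lambda\rangle .$$

The last two terms have a nonnegative sum. For $k\ge1$ the last term is itself nonnegative, because $w^k,w^{k+1}\in S_g$ and $\partial g$ is monotone. ∎

## 3. Growth of the gap function in the smooth case.

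Throughout this section, $R=1$ and $\eta>0$. We take $f$ and $G$ in (2.1) to be any $C^\infty$ functions on the open balls of radius $2$ in $\mathbb R^n$ and $\mathbb R^m$ that have positive definite Hessians and tend to $+\infty$ at the boundary. Let $U$ be the product of the two balls.

For each $d$, the function $L_d$ has exactly one stationary point $z(d)=(x(d),\lambda(d))$ in $U$, and it is a saddle point. It is the zero of

$$F_d(z):=(\nabla_xL_d,\,-\nabla_\lambda L_d)(z)=F_0(z)-E_zd,\qquad E_z(\Xi,\xi):=\big(\Xi^T\nu(\lambda),\ \xi-\Pi^T\Xi x\big).$$

The derivative of $F_d$ at $z(d)$ is the invertible matrix

$$J=\begin{pmatrix}H_1&-A^T\\A&H_2\end{pmatrix},\qquad H_1=\nabla^2f\succ0,\quad H_2=\nabla^2G\succ0 .$$

Hence $z(\cdot)$ is smooth, with derivative $J^{-1}E_z$.

**3.1. Three maps of the data space.** Since $\eta>0$, the function $\omega$ is smooth and convex. With the unit vector $u(\lambda)=\nu(\lambda)/\omega(\lambda)$ we have $\nabla\omega=\Pi^Tu$. For real parameters $(a,a_0,\gamma)$ define

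$$\rho(z)=\omega(\lambda)\Big(\frac a2\|x\|^2-a_0\Big)-\frac\gamma2\|\lambda\|^2,$$

$$\theta(z)=\Big(a\,u(\lambda)x^T,\ \ \big(\tfrac a2\|x\|^2+a_0\big)\nabla\omega(\lambda)+\gamma\lambda\Big)\in\mathcal D,\qquad T(d)=d+\theta(z(d)).$$

The next lemma says that moving the data by $\theta$ exactly compensates for adding $\rho$ to the Lagrangian.

LEMMA 3.1. (1) *Let $\hat z\in U$ and $d'=d+\theta(\hat z)$. Then $\hat z$ is stationary for $L_{d'}+\rho$ if and only if $\hat z=z(d)$.*

(2) *Let $K=L_{T(d)}+\rho$. The derivative of $(\nabla_xK,-\nabla_\lambda K)$ at $z=z(d)$ is $J+C$, where*

$$C=\begin{pmatrix}a\omega I&0\\0&\gamma I+(a_0-\frac a2\|x\|^2)\nabla^2\omega\end{pmatrix}.$$

*Moreover, $\det T'(d)=\det(J+C)/\det J$.*

*Proof.* Direct substitution gives

$$E_z\theta(z)=\big(a\omega x,\ (a_0-\tfrac a2\|x\|^2)\nabla\omega+\gamma\lambda\big)=(\nabla_x\rho,\,-\nabla_\lambda\rho).$$

Thus the stationarity map of $L_{d'}+\rho$ is $z\mapsto F_0(z)-E_z(d'-\theta(z))$. This proves (1). It also shows that, for $d'=T(d)$, the derivative of this map at $z(d)$ is $J+E_z\theta'(z)$.

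To compute $E_z\theta'(z)$, differentiate $\theta$ in a direction $(\dot x,\dot\lambda)$:

$$\dot\Xi=a(\dot ux^T+u\dot x^T),\qquad
\dot\xi=a\langle x,\dot x\rangle\nabla\omega+(\tfrac a2\|x\|^2+a_0)\nabla^2\omega\,\dot\lambda+\gamma\dot\lambda .$$

Because $\dot u\perp\nu$ and $\Pi^T\dot u=\nabla^2\omega\,\dot\lambda$, we have

$$\dot\Xi^T\nu=a\omega\dot x,\qquad \Pi^T\dot\Xi x=a\|x\|^2\nabla^2\omega\,\dot\lambda+a\langle x,\dot x\rangle\nabla\omega .$$

Hence $E_z\theta'(z)=C$. Finally, $T'=I+\theta'J^{-1}E_z$, and the identity $\det(I+XY)=\det(I+YX)$ gives $\det T'=\det(I+J^{-1}C)$. ∎

Fix $\mu>0$. We use three choices of parameters, labeled P (primal), D (dual), and M (monotone):

$$\begin{aligned}
(a,a_0,\gamma)&=(-\mu,0,\mu):&\rho_{\rm P}&=-\tfrac\mu2\big(\omega\|x\|^2+\|\lambda\|^2\big),\\
(a,a_0,\gamma)&=(\mu,0,-\mu):&\rho_{\rm D}&=\tfrac\mu2\big(\omega\|x\|^2+\|\lambda\|^2\big),\\
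(a,a_0,\gamma)&=(\mu,4\mu,\mu):&\rho_{\rm M}&=\tfrac\mu2\big(\omega(\|x\|^2-8)-\|\lambda\|^2\big).
\end{aligned}$$

On $U$, the function $\rho_{\rm P}$ is concave in $\lambda$, the function $\rho_{\rm D}$ is convex in $x$, and $\rho_{\rm M}$ has both properties. Denote the corresponding maps by $T_{\rm P},T_{\rm D},T_{\rm M}$, and define the closed sets

$$\begin{aligned}
\Omega_{\rm P}&=\{d:\ x(d)\text{ is a global minimizer of }\max_\lambda\,(L_{T_{\rm P}(d)}+\rho_{\rm P})(\cdot,\lambda)\},\\
\Omega_{\rm D}&=\{d:\ \lambda(d)\text{ is a global maximizer of }\min_x\,(L_{T_{\rm D}(d)}+\rho_{\rm D})(x,\cdot)\}.
\end{aligned}$$

**3.2. Comparison of the Jacobians.**

LEMMA 3.2. *The map $T_{\rm M}$ is injective, and $\det T_{\rm M}'\ge1$ on $\mathcal D$. For $j\in\{{\rm P},{\rm D}\}$,*

$$T_j(\Omega_j)=\mathcal D\qquad\text{and}\qquad0\le\det T_j'\le\det T_{\rm M}'\ \text{ on }\Omega_j .$$

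*Proof.* If $T_{\rm M}(d)=d'$, then $z(d)$ is stationary for $L_{d'}+\rho_{\rm M}$. This function is strictly convex in $x$ and strictly concave in $\lambda$, so it has at most one stationary point. Thus $d'$ determines $z(d)$, and hence also $d=d'-\theta_{\rm M}(z(d))$.

Next, let $d'$ be arbitrary and put $K=L_{d'}+\rho_{\rm P}$. The function $K(x,\cdot)$ has a negative definite Hessian and tends to $-\infty$ at the boundary. Its maximizer is therefore unique and depends smoothly on $x$. The smooth function $\varphi(x)=\max_\lambda K(x,\lambda)$ differs from $f$ by a bounded function, so it has a global minimizer. This minimizer and the corresponding $\lambda$ form a stationary point $\hat z$ of $K$. By Lemma 3.1, the point $d=d'-\theta_{\rm P}(\hat z)$ satisfies $z(d)=\hat z$. Hence $T_{\rm P}(d)=d'$ and $d\in\Omega_{\rm P}$. Exchanging the roles of $x$ and $\lambda$ proves $T_{\rm D}(\Omega_{\rm D})=\mathcal D$.

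For symmetric $X$ and $Y$, let $\Lambda(X,Y)=\det\begin{pmatrix}X&-A^T\\A&Y\end{pmatrix}$. Then

$$\Lambda(X,Y)=\det Y\,\det(X+A^TY^{-1}A)=\det X\,\det(Y+AX^{-1}A^T), \tag{3.1}$$

where the first formula holds if $Y\succ0$ and the second if $X\succ0$. In particular, $\Lambda$ is nondecreasing in each argument on positive definite pairs. At $z(d)$ put

$$C_1=\mu\omega I,\qquad C_2=\mu I+\tfrac\mu2\|x\|^2\nabla^2\omega,\qquad C_3=\mu I+\mu\big(4-\tfrac12\|x\|^2\big)\nabla^2\omega .$$

These matrices are positive definite, and $C_2\preceq C_3$ because $\|x\|<2$. By Lemma 3.1, the determinants of $T_{\rm P}',T_{\rm D}',T_{\rm M}'$ are, respectively,

$$\frac{\Lambda(H_1-C_1,H_2+C_2)}{\Lambda(H_1,H_2)},\qquad
\frac{\Lambda(H_1+C_1,H_2-C_2)}{\Lambda(H_1,H_2)},\qquad
\frac{\Lambda(H_1+C_1,H_2+C_3)}{\Lambda(H_1,H_2)} .$$

The last ratio is at least $1$.

If $d\in\Omega_{\rm P}$, the Hessian of $\varphi$ at its minimizer $x(d)$ is positive semidefinite. By Lemma 3.1(2), this means

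$$H_1-C_1+A^T(H_2+C_2)^{-1}A\succeq0 .$$

Hence (3.1) gives

$$0\le\Lambda(H_1-C_1,H_2+C_2)\le\Lambda(H_1+C_1,H_2+C_2)\le\Lambda(H_1+C_1,H_2+C_3).$$

If $d\in\Omega_{\rm D}$, the second-order condition at the maximizer $\lambda(d)$ reads

$$H_2-C_2+A(H_1+C_1)^{-1}A^T\succeq0 .$$

The second formula in (3.1) then gives $0\le\Lambda(H_1+C_1,H_2-C_2)\le\Lambda(H_1+C_1,H_2+C_3)$. ∎

LEMMA 3.3. $\mathbb P(d\notin\Omega_{\rm P}\cap\Omega_{\rm D})\le54\mu\sqrt{m+n}/\sigma$.

*Proof.* Let $\mathcal H\subset\mathcal D$ consist of the pairs whose matrix part has rank at most one and norm at most $4\mu$, and whose vector part has norm at most $8\mu$. Since $\|x\|,\|\lambda\|<2$ and $\|\nabla\omega\|\le1$, the three differences

$$T_{\rm M}(d)-d,\qquad T_{\rm M}(d)-T_{\rm P}(d),\qquad T_{\rm M}(d)-T_{\rm D}(d)$$

belong to $\mathcal H$. Let $\pi$ be the Gaussian density of $d$, and put

$$q(d)=\pi(d)\exp\Big(-\frac{4\mu\|\Xi\|+8\mu\|\xi\|+40\mu^2}{\sigma^2}\Big).$$

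The Frobenius inner product of $\Xi$ with a rank-one matrix is at most the product of their spectral norms. Therefore $\pi(d+d'')\ge q(d)$ for all $d''\in\mathcal H$.

Put $t=\mu\sqrt{m+n}/\sigma$. We have $\mathbb E\|\xi\|\le\sigma\sqrt m$, and Gordon's inequality [7] gives $\mathbb E\|\Xi\|\le\sigma(\sqrt{m+1}+\sqrt n)$. Using $1-e^{-v}\le v$, we obtain

$$\alpha:=\int(\pi-q)\le\frac{4\mu(\sqrt{m+1}+\sqrt n+2\sqrt m)}\sigma+\frac{40\mu^2}{\sigma^2}\le13t+20t^2 .$$

The area formula [12] states that, for a $C^1$ map $T:\mathcal D\to\mathcal D$, a measurable set $\Omega$, and a measurable function $v\ge0$,

$$\int_\Omega (v\circ T)\,|\det T'|=\int_{\mathcal D}v(d')\,\#\big(\Omega\cap T^{-1}(d')\big)\,\mathrm dd' .$$

Combining it with Lemma 3.2, we find for $j\in\{{\rm P},{\rm D}\}$ that

$$\begin{aligned}
1&\ge\int_{\mathcal D}(\pi\circ T_{\rm M})\det T_{\rm M}'
\ \ge\ \int_{\Omega_j}(q\circ T_j)\det T_j'+\int_{\mathcal D\setminus\Omega_j}q\\
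&\ge\int_{\mathcal D}q+\int_{\mathcal D\setminus\Omega_j}q
\ \ge\ (1-\alpha)+\big(\mathbb P(d\notin\Omega_j)-\alpha\big).
\end{aligned}$$

Thus the probability in the lemma is at most $4\alpha\le52t+80t^2$. This is at most $54t$ when $t\le1/54$, and for larger $t$ there is nothing to prove. ∎

**3.3. The growth inequality.** For a reference point $z^\circ=(x^\circ,\lambda^\circ)$, define

$$Q(x,\lambda)=\big(\omega(\lambda^\circ)-\|\lambda-\lambda^\circ\|\big)\|x-x^\circ\|^2+\|\lambda-\lambda^\circ\|^2 .$$

PROPOSITION 3.4. *Let $d\in\Omega_{\rm P}\cap\Omega_{\rm D}$ and $z^\circ=z(d)$. For every $z\in U$ there is $z'\in U$ such that*

$$\Gamma(z,z')\ge\frac\mu2\big(Q(x,\lambda')+Q(x',\lambda)\big). \tag{3.2}$$

*Proof.* Put $\ell(\lambda)=\nu(\lambda)^Tu(\lambda^\circ)$. This affine function differs from $\lambda^T\nabla\omega(\lambda^\circ)$ by a constant, and

$$\omega(\lambda^\circ)-\|\lambda-\lambda^\circ\|\le\ell(\lambda)\le\omega(\lambda).$$

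Consequently the function

$$\Theta(z)=\big(\omega(\lambda)-\ell(\lambda)\big)\|x\|^2+\ell(\lambda)\|x-x^\circ\|^2+\|\lambda-\lambda^\circ\|^2$$

satisfies $\Theta\ge Q$ and $\Theta(z^\circ)=0$. Substituting $\theta(z^\circ)$ into (2.1) and completing squares shows that, up to additive constants,

$$L_{T_{\rm P}(d)}+\rho_{\rm P}=L_d-\tfrac\mu2\Theta,\qquad L_{T_{\rm D}(d)}+\rho_{\rm D}=L_d+\tfrac\mu2\Theta .$$

The point $z^\circ$ is stationary for both functions. By concavity, $\lambda^\circ$ maximizes the first at $x=x^\circ$. By convexity, $x^\circ$ minimizes the second at $\lambda=\lambda^\circ$.

Given $z$, let $\lambda'$ maximize the first function at $x$, and let $x'$ minimize the second at $\lambda$. The definitions of $\Omega_{\rm P}$ and $\Omega_{\rm D}$ give

$$L_d(x,\lambda')-\tfrac\mu2\Theta(x,\lambda')\ \ge\ L_d(z^\circ)\ \ge\ L_d(x',\lambda)+\tfrac\mu2\Theta(x',\lambda),$$

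and (3.2) follows. ∎

## 4. Partial error bound for arbitrary convex functions.

The constants in section 3 do not depend on $f$ or $G$. This allows us to pass to general convex functions.

THEOREM 4.1 (probability of the partial error bound). *Let $f$ and $g$ be closed, proper, and convex, let $B$ be arbitrary, and let Assumption* 2.1 *hold. For every $\kappa>0$, the probability that* (1.1) *has an admissible KKT point at which* (1.5) *fails is at most*

$$270\,\frac Rr\,\frac{\sqrt{m+n}}{\sigma\kappa}.$$

The event in the theorem is a projection of the intersection of a closed set and an open set in a Euclidean space. It is therefore a Borel set of data $(A,b,c)$.

*Proof.* Replace $f,g,b,c$ by $R^{-2}f(R\,\cdot)$, $R^{-2}g(R\,\cdot)$, $b/R$, $c/R$. This divides the KKT points, the residuals, and the numbers $R,r,\eta$ by $R$, and it leaves $\sigma$ and $\kappa$ unchanged. We may thus assume $R=1$. Set $\mu=5/(\kappa r)$.

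*Step* 1: *approximation.* Let $\hat f$ and $\hat G$ be $f$ and $G$ plus the indicators of the closed balls of radius $3/2$, and put $Z=\operatorname{dom}\hat f\times\operatorname{dom}\hat G$. If $Z$ is empty, there are no admissible KKT points. Assume it is nonempty.

The functions $\inf_v\{\hat f(v)+k\|x-v\|\}$ are convex and $k$-Lipschitz, and they increase to $\hat f$. Mollify the $k$th one at radius $k^{-2}$, which changes it by at most $1/k$, and add $1/(k(4-\|x\|^2))$. The resulting function $f_k$ meets the requirements of section 3, and

$$f_k(x)\to\hat f(x)\ \text{ for }x\in\operatorname{dom}\hat f,\qquad
\liminf_kf_k(x_k)\ge\hat f(x)\ \text{ whenever }x_k\to x. \tag{4.1}$$

The same statements hold along subsequences. Construct $G_k$ in the same way, and put $\eta_k=\eta+1/k$.

Let $\Omega_k$ be the set $\Omega_{\rm P}\cap\Omega_{\rm D}$ for $(f_k,G_k,\eta_k)$. Let $\Omega$ consist of those $d$ that lie in infinitely many $\Omega_k$. By Lemma 3.3 and Fatou's lemma,

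$$\mathbb P(d\notin\Omega)\le\frac{54\mu\sqrt{m+n}}\sigma=\frac{270\sqrt{m+n}}{r\sigma\kappa}.$$

The function

$$V(d)=\sup_{\lambda\in\operatorname{dom}\hat G}\ \inf_{x\in\operatorname{dom}\hat f}L_d(x,\lambda)$$

is finite and Lipschitz. By Rademacher's theorem we may remove a null set from $\Omega$ so that $V$ is differentiable on $\Omega$. Fix $d\in\Omega$ for which there is an admissible KKT point $w^*$. It remains to prove (1.5).

*Step* 2: *the limit.* Pass to a subsequence along which $d\in\Omega_k$ and the saddle points of the smooth problems converge to a point $z^\circ$. Their saddle point inequalities and (4.1) give

$$z^\circ\in Z,\qquad\Gamma(z^\circ,z')\le0\quad\forall\,z'\in Z. \tag{4.2}$$

For $z\in Z$, apply Proposition 3.4 to each smooth problem and extract a convergent subsequence of the resulting points $z_k'$. The functions $f_k$ and $G_k$ are evaluated at $z$ with a plus sign and at $z_k'$ with a minus sign. Hence (4.1) shows that for every $z\in Z$ there is $z'\in Z$ satisfying (3.2).

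By (4.2) and Lemma 2.2, both $z^\circ$ and $z^*$ are saddle points of $L_d$ on $Z$. Thus $\lambda^\circ$ and $\lambda^*$ are both subgradients of the convex function $V(\Xi,\cdot)$ at $\xi$. Differentiability gives $\lambda^\circ=\lambda^*$, and so $\omega(\lambda^\circ)\ge r$.

Suppose $\|z-z^\circ\|\le r/2$. Since $r\le1$,

$$\|\lambda'-\lambda^\circ\|\,\|x-x^\circ\|^2\le\tfrac12\|\lambda'-\lambda^\circ\|^2+\tfrac r8\|x-x^\circ\|^2,
\qquad \omega(\lambda^\circ)-\|\lambda-\lambda^\circ\|\ge\tfrac r2 .$$

With $t=\|z-z^\circ\|$ and $t'=\|z'-z^\circ\|$, inequality (3.2) now yields

$$\Gamma(z,z')\ge\frac{\mu r}4(t^2+t'^2)\ge\frac{\mu r}5\,t(t+t')=\frac{t(t+t')}\kappa . \tag{4.3}$$

*Step* 3: *the error bound.* Let $w\in S_g$ and $p\in\phi_P(w)$, with $z\ne z^\circ$. Put

$$t=\min\{\|z-z^\circ\|,r/2\},\qquad\tau=t/\|z-z^\circ\|,\qquad z_\tau=z^\circ+\tau(z-z^\circ).$$

Assume for the moment that $z_\tau\in Z$, and choose $z'\in Z$ satisfying (4.3) for $z_\tau$. Convexity of $\Gamma(\cdot,z')$, (4.2), and Lemma 2.2 give

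$$\frac{t(t+t')}\kappa\le\Gamma(z_\tau,z')\le\tau\Gamma(z,z')\le\tau\|p\|\,\|z-z'\|\le\|p\|(t+t').$$

Thus $t\le\kappa\|p\|$.

If $z^*\ne z^\circ$, we may apply this to $w=w^*$ and $p=0$, because $Z$ is convex and contains both points. It gives $t\le0$, a contradiction. Hence $z^\circ=z^*$.

For general $w$, the point $z_\tau$ lies in $\operatorname{dom}f\times\operatorname{dom}G$ and within distance $1/2$ of $z^*$. Since $\|x^*\|,\|\lambda^*\|\le1$, it belongs to $Z$. This proves (1.5). ∎

COROLLARY 4.2 (generic partial error bound). *Fix closed proper convex $f,g$ and a matrix $B$.*

(1) *Fix $c$ and the rows of $A$ outside $\mathcal I$. For Lebesgue almost every choice of $b$ and of the rows in $\mathcal I$, each KKT point with $\lambda^*_{\mathcal I}\ne0$ satisfies* (1.5) *for some $\kappa,r>0$.*

(2) *Fix $A$. For almost every $(b,c)$, each KKT point satisfies* (1.5) *for some $\kappa,r>0$.*

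*Proof.* For (1), take $\eta=0$, $\sigma=1$, an integer $R\ge1$, and $r=1/R$. Letting $\kappa\to\infty$ in Theorem 4.1 shows that the data with an admissible KKT point satisfying (1.5) for no $\kappa$ form a null set. Take the union over $R$. For (2), argue in the same way with case (b) of section 2.1. ∎

Part (2) is essentially the consequence of [21] mentioned in the introduction. In part (1) the objective is left untouched. Besides $b$, one generic row of $A$ with a nonzero multiplier is enough.

## 5. Linear convergence and smoothed complexity of ADMM.

**5.1. General convex problems.** We treat (1.2) together with the *reversed* scheme, which has $D=0$ and updates $y$ before $x$. For the reversed scheme, $e_k$ and $s_k$ are defined with the seminorm $(\beta\|Ax\|^2+\beta^{-1}\|\lambda\|^2)^{1/2}$. Proposition 2.3 holds for it by symmetry. Put

$$h=\|D\|+\beta\|A\|^2+\beta^{-1}.$$

The following proposition is the argument of [20] with the constants and the radius made explicit.

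PROPOSITION 5.1. *Let $w^*$ be a KKT point satisfying* (1.5). *For either scheme and every $\varepsilon\in(0,1)$, we have $e_k\le\varepsilon e_0$ whenever*

$$k\ge1+\frac{4h\kappa^2e_0^2}{r^2}+4(1+h\kappa)^2\log\frac1\varepsilon . \tag{5.1}$$

*Moreover, $\|x^{k+1}-x^*\|\le\kappa\sqrt h\,e_k$ whenever $k\ge1$ and $\kappa\sqrt h\,e_k<r/2$.*

*Proof.* For (1.2), put $\hat w=w^{k+1}$ and $p=p^k$, as in (2.2). For the reversed scheme, put

$$\hat w=(x^{k+1},\ y^{k+1},\ \lambda^{k+1}+\beta A\Delta x),\qquad p=(-\beta A^TA\Delta x,\ -\Delta\lambda/\beta).$$

In both cases the subproblem optimality conditions give $\hat w\in S_g$ and $p\in\phi_P(\hat w)$. Furthermore,

$$\|p\|\le\sqrt h\,s_k,\qquad e_{k+1}\le\sqrt h\,\|\hat z-z^*\|+s_k .$$

The first estimate is the Cauchy–Schwarz inequality. The second is the triangle inequality, applied with $B(y^{k+1}-y^*)=-A(x^{k+1}-x^*)-\Delta\lambda/\beta$ for (1.2), and with $\lambda^{k+1}=\hat\lambda-\beta A\Delta x$ for the reversed scheme.

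By Proposition 2.3, at most $4h\kappa^2e_0^2/r^2$ indices $k\ge1$ satisfy $\kappa\sqrt h\,s_k\ge r/2$. For every other $k\ge1$, (1.5) gives $\|\hat z-z^*\|\le\kappa\sqrt h\,s_k$. Hence

$$e_{k+1}\le(1+h\kappa)s_k,$$

which is the iteration-based error bound of [20]. At these indices Proposition 2.3 yields

$$e_{k+1}\le\big(1+(1+h\kappa)^{-2}\big)^{-1/2}e_k\le\exp\Big(-\frac1{4(1+h\kappa)^2}\Big)e_k .$$

Since $e_k$ never increases, (5.1) follows. The last assertion follows from $s_k\le e_k$. ∎

Combining this proposition with section 4 gives the following theorem.

THEOREM 5.2 (smoothed and generic linear convergence). *Let $f$ and $g$ be closed, proper, and convex, and let $B$ be arbitrary. The following statements hold simultaneously for both schemes, all $\beta>0$, all $D\succeq0$ in* (1.2), *and all starting points for which the iterates exist.*

(1) *Let Assumption* 2.1 *hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, either* (1.1) *has no admissible KKT point, or the conclusions of Proposition* 5.1 *hold with*

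$$\kappa=\frac{270R\sqrt{m+n}}{r\sigma\delta}.$$

(2) *Fix $c$. For almost every $(A,b)$, if* (1.1) *has a KKT point with $\lambda^*\ne0$, then $(x^k,By^k,\lambda^k)$ converges R-linearly to $(x^*,By^*,\lambda^*)$.*

When $h$, $R/r$, and $e_0/r$ are bounded and $\sigma\le1$, the iteration count in part (1) is

$$O\Big(\frac{m+n}{\sigma^2\delta^2}\log\frac2\varepsilon\Big).$$

This count starts at the first iteration. As usual in smoothed analysis, it refers to solving the perturbed problem.

**5.2. Conic programs.** For general $f$ and $g$, the size of a KKT point depends on the scale of these functions. For conic programs it can be bounded in probability, so admissibility can be dropped. Let $\mathcal K_1\subset\mathbb R^n$ and $\mathcal K_2\subset\mathbb R^m$ be closed convex cones with dual cones $\mathcal K_1^*,\mathcal K_2^*$, and consider

$$\min\ c^Tx\quad\text{s.t.}\quad Ax+y=b,\quad x\in\mathcal K_1,\quad y\in\mathcal K_2 . \tag{5.2}$$

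With $\beta=1$ and $D=\|A\|^2I-A^TA$, an iteration of (1.2) consists of one projection onto each cone and products with $A$ and $A^T$. We bound the solution by the method of Renegar [23], using a lemma in the spirit of [11].

LEMMA 5.3. *Let $M$ be a $k\times l$ matrix of independent Gaussian entries with arbitrary means and variance $\sigma^2$. For closed convex cones $\mathcal K\subset\mathbb R^l$ and $\mathcal K'\subset\mathbb R^k$, let*

$$\varsigma=\inf\{\operatorname{dist}(Mv,\mathcal K'):v\in\mathcal K,\ \|v\|=1\}.$$

*Then $\mathbb P(0<\varsigma<\tau)\le2l\sqrt{kl}\,\tau/\sigma$ for every $\tau>0$.*

*Proof.* Let $\mathcal C\subset\mathbb R^k$ be nonempty, closed, and convex, and let $a\sim N(\bar a,\sigma^2I)$. Let $\psi$ be the Moreau envelope of $t\operatorname{dist}(\cdot,\mathcal C)$. It is convex, its gradient is Lipschitz, and $\|\nabla\psi\|\le t$. On the shell $0<\operatorname{dist}(\cdot,\mathcal C)<t$, its second derivative in the normal direction is $1$. Gaussian integration by parts therefore gives

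$$\mathbb P\big(0<\operatorname{dist}(a,\mathcal C)<t\big)\le\mathbb E\operatorname{tr}\nabla^2\psi(a)=\sigma^{-2}\,\mathbb E\langle a-\bar a,\nabla\psi(a)\rangle\le t\sqrt k/\sigma .$$

If $0<\varsigma<\tau$, then for some index $j$ and some sign,

$$0<\inf\{\operatorname{dist}(Mv,\mathcal K'):v\in\mathcal K,\ v_j=\pm1\}<\tau\sqrt l .$$

This infimum is the distance from column $j$ of $M$ to a closed convex set determined by the other columns. Condition on those columns, apply the shell estimate, and sum over the $2l$ choices. ∎

THEOREM 5.4 (smoothed complexity for conic programs). *There is a polynomial $P$, independent of the cones, with the following property. Let $\|\bar A\|,\|\bar b\|,\|\bar c\|\le1$ and $\sigma,\delta\in(0,1)$. Obtain $(A,b,c)$ by adding independent $N(0,\sigma^2)$ noise to every entry. With probability at least $1-\delta$, either* (5.2) *has no KKT point, or it has exactly one, $w^*$, and the iterates of* (1.2) *with $\beta=1$, $D=\|A\|^2I-A^TA$, and $w^0=0$ satisfy*

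$$\|w^k-w^*\|\le\varepsilon\qquad\text{for all }\varepsilon\in(0,1)\text{ and }k\ge P(m+n,1/\sigma,1/\delta)\log(2/\varepsilon).$$

*Proof.* In this proof, "polynomial" means bounded by a universal polynomial in $m+n$, $1/\sigma$, and $1/\delta$. Define

$$\begin{aligned}
\varsigma_1&=\inf\{\operatorname{dist}((-Av,-c^Tv),\ \mathcal K_2\times\mathbb R_+):v\in\mathcal K_1,\ \|v\|=1\},\\
\varsigma_2&=\inf\{\operatorname{dist}((-A^Tv,\ b^Tv),\ \mathcal K_1^*\times\mathbb R_+):v\in-\mathcal K_2^*,\ \|v\|=1\}.
\end{aligned}$$

By Corollary 4.2(2) and Fubini's theorem, almost surely there is at most one KKT point. If there is exactly one, then $\varsigma_1,\varsigma_2>0$. Indeed, a unit vector attaining the value zero could be added to $x^*$ or to $\lambda^*$ to produce another KKT point.

By Lemma 5.3 and Markov's inequality, there are deterministic numbers $\tau\le1\le N$, with $1/\tau$ and $N$ polynomial, such that with probability at least $1-\delta/2$,

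$$\varsigma_1,\varsigma_2\notin(0,\tau),\qquad\|A\|,\|b\|,\|c\|\le N .$$

Suppose this holds and there is a unique KKT point. It satisfies $b-Ax^*\in\mathcal K_2$, $c-A^T\lambda^*\in\mathcal K_1^*$, $\lambda^*\in-\mathcal K_2^*$, and $c^Tx^*=b^T\lambda^*=:v^*$. Therefore

$$\tau\|x^*\|\le N+\max\{v^*,0\},\qquad\tau\|\lambda^*\|\le N+\max\{-v^*,0\}.$$

One of the two maxima vanishes. So one of the two norms is at most $N/\tau$, and $|v^*|\le N^2/\tau$. It follows that both norms are at most $R:=2N^2/\tau^2$.

Now condition on $A$ alone and apply Theorem 4.1 in case (b) of section 2.1, with $\sigma/R$ in place of $\sigma$. Outside a further event of probability $\delta/2$, (1.5) holds with $r=R$ and $\kappa=540R\sqrt{m+n}/(\sigma\delta)$. The quantities $\kappa$, $h$, and $e_0$ are then polynomial. Since $e_k$ bounds the errors in $y^k$ and $\lambda^k$, the two assertions of Proposition 5.1 complete the proof. ∎

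## 6. More discussions on the estimate and its hypotheses.

In this section $\mathcal I=\{1,\dots,m\}$, $\eta=0$, and $c=0$.

**6.1. Sharpness.**

PROPOSITION 6.1. *There is an absolute constant $c_0>0$ with the following property. For $R=r=1$ and all $m,n$, there is a problem* (1.1) *which, under Assumption* 2.1, *almost surely has an admissible KKT point, and for which* (1.5) *fails with probability at least $c_0\min\{1,\sqrt{m+n}/(\sigma\kappa)\}$ for all $\sigma,\kappa>0$.*

*Proof.* Take $\bar A=0$, $\bar b=0$, and $B=I$.

If $m\ge n$, let $f$ be the indicator of $\{0\}$ and let $g(y)=\|y\|_1/\sqrt m$. Then $x^*=0$, $y^*=b$, and $\lambda_i^*=\operatorname{sign}(b_i)/\sqrt m$. Replace $y_i^*$ by $0$ and halve $\lambda_i^*$. This gives a point of $S_g$ with $\|z-z^*\|=1/(2\sqrt m)$ and residual $|b_i|$.

If $n>m$, let $f$ be the indicator of the cube $\|x\|_\infty\le1/\sqrt n$ and let $g(y)=y_1$. Then $\lambda^*=(1,0,\dots,0)$ and $x_j^*=\operatorname{sign}(A_{1j})/\sqrt n$. Halve $x_j^*$ and put $y=b-Ax$. This gives a point of $S_g$ with $\|z-z^*\|=1/(2\sqrt n)$ and residual $|A_{1j}|$.

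Let $l=\max\{m,n\}$. In either case, (1.5) fails as soon as one of $l$ independent $N(0,\sigma^2)$ variables has modulus below $1/(2\kappa\sqrt l)$. The probability of this is at least an absolute constant times $\min\{1,\sqrt l/(\sigma\kappa)\}$. ∎

**6.2. Examples.** The first example, modeled on [20, Example 5.3], shows that Corollary 4.2 fails for the full error bound.

*Example* 6.2. Let $m=n=1$, $f(x)=x^2/2$, $g(y)=y_1^2/2+y_2^4/4$, and $B=(1,0)$. For every $(A,b)$ there is a unique KKT point, and $\lambda^*\ne0$ if $b\ne0$. Changing $y_2^*=0$ to $t$ produces a full KKT residual $|t|^3$ at distance $|t|$. The full error bound therefore fails for all $(A,b)$.

The second example shows that zero multipliers must be excluded when $c$ is fixed.

*Example* 6.3. Let $m=n=1$, $f(x)=x^4/4$, and $B=1$, and let $g$ be the indicator of $[-1,1]$. For every $A$ and every $|b|<1$, the unique KKT point is $(0,b,0)$. The nearby points $(x,b-Ax,0)\in S_g$ have residual $|x|^3$. Thus (1.4) fails on an open set of data.

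The last example shows that noise in $A$ alone is not enough, even when $x^*$ and $\lambda^*$ are both nonzero.

*Example* 6.4. Let $\chi(t)=2+\sum_{k\ge1}2^{-k}\cos(2^kt)\in[1,3]$. By Hardy's theorem [17], $\chi$ has a finite derivative at no point.

Consider an interval $[t,s]\subset[0,1]$ of length $l$. The mean of the $k$th term over this interval differs from the mean of its two endpoint values by at most $\min\{2^kl^2,2^{1-k}\}$. These bounds sum to $O(l)$. Also, the oscillation of $\chi$ on the interval is $O(\sqrt l)$. Hence, for an absolute constant $C_0\ge1$,

$$\Big|\int_t^s\chi^2-l\,\chi(t)\chi(s)\Big|\le C_0l^2 .$$

Put $t_0=1/(4C_0)$ and $v(t)=\int_0^t\tau\chi(\tau)^2\,\mathrm d\tau$. For $0\le t<s\le t_0$ we obtain

$$t\,\chi(t)\chi(s)(s-t)<v(s)-v(t)<s\,\chi(t)\chi(s)(s-t), \tag{6.1}$$

because each of the two differences is at least $l^2/2-t_0C_0l^2>0$. Define a convex function on $\mathbb R^2$ and a curve by

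$$f(x)=\max_{0\le t\le t_0}\big\{v(t)+t\chi(t)(x_2-tx_1)\big\},\qquad x(s)=\chi(s)(1,s).$$

By (6.1), the maximum at $x(s)$ is attained only at $t=s$. Thus $f(x(s))=v(s)$ and $\partial f(x(s))=\{s\chi(s)(-s,1)\}$.

Let $m=1$, $B=1$, and $b=0$, and let $g$ be the indicator of $\{0\}$. Consider the open set of matrices $A=\alpha(-t,1)$ with $\alpha>0$ and $0<t<t_0$. Put $w(s)=(x(s),0,s\chi(s)/\alpha)\in S_g$. Then $w(t)$ is a KKT point with nonzero $x$ and $\lambda$.

It is the only KKT point. Indeed, if $\zeta(1,t)$ is optimal, then $v(s)-v(t)\le s\chi(s)\zeta(s-t)$ for all $s\in[0,t_0]$. Dividing by $s-t$ and letting $s\to t$ from both sides gives $\zeta=\chi(t)$. The multiplier is then determined by the formula for $\partial f$.

The residual at $w(s)$ is $O(|s-t|)$. So (1.4) would imply $|\chi(s)-\chi(t)|=O(|s-t|)$ as $s\to t$. By Stepanov's theorem [12], a function is differentiable at almost every point where such an estimate holds. These $t$ therefore form a null set, and (1.4) fails for almost every $A$ in the open set above.

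## 7. Conclusions and future work.

Under Gaussian perturbation of the constraints, the partial error bound needs no structure in the objective beyond convexity. At KKT points of bounded size whose multiplier is bounded away from zero, its constant has a tail of the same order as the norm of the inverse of a perturbed matrix. This gives generic linear convergence of ADMM at nonzero multipliers, explicit iteration counts from any starting point, and polynomial smoothed complexity for conic programs that have a KKT point.

Several questions remain. We have proved sharpness for the error bound constant, but not for the iteration count (5.1), and we have not tried to minimize the degree of the polynomial in Theorem 5.4. Example 6.4 leaves open which weaker error bound holds when only $A$ is random. It would also be useful to treat noise that preserves the sparsity pattern within each row of $A$, which the rank-one maps of section 3 do not respect.

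## REFERENCES

[1] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z., 230 (1999), pp. 259–316.

[2] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997), pp. 111–128.

[3] D. Amelunxen and P. Bürgisser, *Probabilistic analysis of the Grassmann condition number*, Found. Comput. Math., 15 (2015), pp. 3–51.

[4] I. Anagnostides and T. Sandholm, *Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis*, in Advances in Neural Information Processing Systems 37, 2024.

[5] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, AMS, Providence, RI, 1995.

[6] M. G. Crandall, H. Ishii, and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

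[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[8] W. Deng and W. Yin, *On the global and linear convergence of the generalized alternating direction method of multipliers*, J. Sci. Comput., 66 (2016), pp. 889–916.

[9] L. Ding, H. Lu, and J. Yang, *On the Local Linear Convergence of Operator Splitting Methods for Conic Programming*, preprint, arXiv:2608.16054, 2026.

[10] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[11] J. Dunagan, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of condition numbers and complexity implications for linear programming*, Math. Program., 126 (2011), pp. 315–350.

[12] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

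[13] O. Fercoq, *Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient*, Open J. Math. Optim., 4 (2023).

[14] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[15] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO Anal. Numér., 9 (1975), pp. 41–76.

[16] D. Han, D. Sun, and L. Zhang, *Linear rate convergence of the alternating direction method of multipliers for convex composite programming*, Math. Oper. Res., 43 (2018), pp. 622–637.

[17] G. H. Hardy, *Weierstrass's non-differentiable function*, Trans. Amer. Math. Soc., 17 (1916), pp. 301–325.

[18] B. He and X. Yuan, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numer. Math., 130 (2015), pp. 567–577.

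[19] S. Kang, X. Jiang, and H. Yang, *Local Linear Convergence of the Alternating Direction Method of Multipliers for Semidefinite Programming under Strict Complementarity*, preprint, arXiv:2503.20142, 2025.

[20] Y. Liu, X. Yuan, S. Zeng, and J. Zhang, *Partial error bound conditions and the linear convergence rate of the alternating direction method of multipliers*, SIAM J. Numer. Anal., 56 (2018), pp. 2095–2123.

[21] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[22] G. Pataki and L. Tunçel, *On the generic properties of convex optimization problems in conic form*, Math. Program., 89 (2001), pp. 449–457.

[23] J. Renegar, *Some perturbation theory for linear programming*, Math. Program., 65 (1994), pp. 73–91.

[24] A. Sankar, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 446–476.

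[25] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[26] Z. Xiong, *High-Probability Polynomial-Time Complexity of Restarted PDHG for Linear Programming*, preprint, arXiv:2501.00728, 2025.

[27] W. H. Yang and D. Han, *Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems*, SIAM J. Numer. Anal., 54 (2016), pp. 625–640.

[28] X. Yuan, S. Zeng, and J. Zhang, *Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis*, J. Mach. Learn. Res., 21 (2020), pp. 1–75.
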